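# A short proof of global convergence for cubic regularization with two norms in function space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Schiela's global convergence theorem for cubic regularization in Hilbert space. In this setting the quadratic and cubic terms of the model are uniformly bounded from above in the norm of the space, but from below only in a weaker norm. If the functional is continuously differentiable and bounded below along the iterates, then its derivatives tend to zero along a subsequence. They tend to zero along the whole sequence if the iterates converge or the derivative is uniformly continuous. The proof compares a lower and an upper estimate for a single scalar quantity. The same two estimates show that the inner loops terminate.

**AMS MSC 2000:** 49M37, 90C30

**Keywords:** cubic regularization, global convergence, non-convex optimization, non-equivalent norms

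## 1 Introduction

A cubic regularization method adds a third order term with an adaptive weight $\omega$ to a quadratic model of the objective $f$. The usual convergence argument says that a large weight produces a short step, that the model is accurate for short steps, and hence that the weight stops growing. The first implication becomes delicate when the cubic term controls only a norm that is weaker than the one in which $f$ is differentiable. A typical case is a functional on $H^1_0$ whose model error is measured in $L_3$.

Cubic regularization goes back to Griewank [5] and was developed by Nesterov and Polyak [6], by Weiser, Deuflhard, and Erdmann [9], and by Cartis, Gould, and Toint [1]. Schiela [8] introduced a framework with two non-equivalent norms and proved global convergence for continuously differentiable $f$. Related later analyses have different hypotheses. Gratton, Jerad, and Toint [3] and Pötzl, Schiela, and Jaap [7] work in infinite dimensions, but regularize with a power of the norm of the space and assume Hölder or Lipschitz continuous derivatives. Gratton and Toint [4] allow general norms in $\mathbb R^n$. The original proof is the only one of Schiela's theorem that we know.

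Our aim is a simpler proof of that theorem, [8, Thm. 4.4], together with the two results on which it rests, [8, Thms. 3.8 and 4.3]. Let $D(v)$ be the decrease predicted by the model for a step $v$, let $R_x(v)$ be the cubic term, and put

$$Q(v)=D(v)^2R_x(v)/\|v\|^3 .$$

The modified Cauchy condition of [8] says that the trial step attains a fixed fraction of the value of $Q$ at the Cauchy step. We show that $\omega Q$ stays away from zero for short Cauchy steps, as long as the derivative does (Lemma 3.5). We also show that $\omega^+Q$ tends to zero for trial steps that raise the weight to values $\omega^+\to\infty$, as long as their base points converge (Lemma 3.8). Together these facts rule out both an endless inner loop and a non-stationary limit.

Lemma 3.8 replaces three separate arguments in [8]: the one for the inner loop, the one for increases after accepted steps, and the three-step analysis of increases after rejected steps. The comparison of trial and Cauchy steps by cases in [8, Lemma 3.6] is no longer needed, and neither is weak convergence.

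The algorithm is Schiela's. So are the elementary computations in Lemmas 3.2, 3.5 and 3.7(i), the idea of examining the last rejected trial step, and the reduction to convergent iterates through summable step lengths. We prove all of these where we use them. Section 2 states the assumptions, Section 3 describes the algorithm and derives the two estimates, and Section 4 proves global convergence. The local convergence theory of [8] is not treated here.

## 2 Functional analytic framework

Let $(X,\|\cdot\|)$ be a real Hilbert space with dual $X^*$. Let $|\cdot|$ be a second norm on $X$, not necessarily complete, with $|v|\le C\|v\|$. Convergence in $X$ always refers to $\|\cdot\|$.

We wish to minimize $f:X\to\mathbb R$. At every iterate $x$ we assume that $f$ has a Fréchet derivative $f'_x\in X^*$. We are also given a bilinear form $H_x$ and a functional $R_x$ with $R_x(\lambda v)=|\lambda|^3R_x(v)$ for $\lambda\in\mathbb R$. The model with weight $\omega>0$ and the remainder are

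$$
\begin{aligned}
m_x^\omega(v)&:=f'_xv+\tfrac12H_x(v,v)+\tfrac\omega6R_x(v),\\
w_x(v)&:=f(x+v)-f(x)-f'_xv-\tfrac12H_x(v,v).
\end{aligned}\tag{1}
$$

### 2.1 Assumptions for global convergence

All constants below are independent of $x$. Throughout the paper we assume, for some $\gamma\ge0$, the lower bounds

$$H_x(v,v)\ge-\gamma|v|^2,\qquad R_x(v)\ge|v|^3\qquad\forall v\in X.\tag{2}$$

Conditions (7) and (8) of [8] consist of (2) and the upper bounds

$$H_x(v,v)\le\Gamma\|v\|^2,\qquad R_x(v)\le C\|v\|^3\qquad\forall v\in X.\tag{3}$$

We need only the following consequence of (3), for certain sequences of pairs $(x,v)$ with $0\ne v\to0$:

$$\limsup\frac{H_x(v,v)}{\|v\|}\le0,\qquad\frac{R_x(v)}{\|v\|}\to0.\tag{4}$$

The two norms are linked by an inequality of Ehrling type. It expresses the standard density property behind Gelfand triples and takes the place of [8, Lemma 2.2].

**Lemma 2.1.** *For $g\in X^*$ and $\varepsilon>0$ there is $K\ge 0$ such that $|gv|\le\varepsilon\|v\|+K|v|$ for all $v\in X$.*

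*Proof.* The linear functionals that are bounded with respect to $|\cdot|$ form a subspace $Y\subset X^*$. If $Y$ were not dense, the Riesz representation would give $v\ne0$ with $\ell v=0$ for all $\ell\in Y$. But the Hahn–Banach theorem in $(X,|\cdot|)$ provides $\ell\in Y$ with $\ell v=|v|>0$. So we can choose $\ell\in Y$ with $\|g-\ell\|\le\varepsilon$ and write $g=(g-\ell)+\ell$. □

## 3 Algorithmic framework

We restate the method of [8], calling one pass through its inner loop a *trial*. Fix constants $\mu,\underline\beta\in\,]0,1]$, $\underline\eta,\rho\in\,]0,1[$, $C_{\rm mod}>0$, and $C_\omega,C_{f'}\ge0$.

**Algorithm 3.1.** Start with $x=x_0$, $\omega>0$ and $\iota_{\rm mod}=0$. At each iterate $x$, stop if $f'_x=0$. Otherwise fix a direction $\Delta x^C$ as in Condition 3.3 and repeat the following trial until it is accepted.

1. Compute the quasi Cauchy step $\delta x^C$. Set $\iota_{\rm mod}\leftarrow1$ if
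$$\omega R_x(\delta x^C)\ge C_{\rm mod}\|\delta x^C\|^2.\tag{5}$$
2. Compute a trial step $\delta x$ that satisfies Condition 3.4.
3. Choose $\omega^+$ according to Condition 3.6. This is the weight of the next trial, whether or not the present one is accepted.
4. Accept the trial if
$$f(x+\delta x)-f(x)\le\underline\eta\,m_x^\omega(\delta x).\tag{6}$$
In that case the next iterate is $x+\delta x$, and $\iota_{\rm mod}$ is reset to $0$ if (5) failed in this trial.

For a sequence of trials we suppress the sequence index on $x,\omega,\omega^+,\delta x^C$ and $\delta x$.

### 3.1 Directional model minimizers

A vector $v\ne0$ is a *directional minimizer* if it minimizes $m_x^\omega$ on $\operatorname{span}\{v\}$. With $x$ and $\omega$ taken from the trial at hand, we define

$$D(v):=-m_x^\omega(v),\qquad Q(v):=\frac{D(v)^2R_x(v)}{\|v\|^3}.$$

**Lemma 3.2.** *A directional minimizer $v$ satisfies $f'_xv\le0$ and*

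$$|f'_xv|=H_x(v,v)+\tfrac\omega2R_x(v),\tag{7}$$

$$D(v)=\tfrac12|f'_xv|+\tfrac\omega{12}R_x(v).\tag{8}$$

*Proof.* The sign follows from $m_x^\omega(v)\le m_x^\omega(-v)$. The derivative of $t\mapsto m_x^\omega(tv)$ vanishes at $t=1$, which is (7). Eliminating $H_x(v,v)$ from $m_x^\omega(v)$ gives (8). □

### 3.2 Acceptable steps

**Condition 3.3.** *The direction $\Delta x^C\ne0$ satisfies $f'_x\Delta x^C\le-\mu\|f'_x\|\|\Delta x^C\|$. The quasi Cauchy step $\delta x^C$ minimizes $m_x^\omega$ on $\operatorname{span}\{\Delta x^C\}$.*

Thus $\delta x^C$ is a positive multiple of $\Delta x^C$, and by (8)

$$2D(\delta x^C)\ge|f'_x\delta x^C|\ge\mu\|f'_x\|\|\delta x^C\|>0.\tag{9}$$

**Condition 3.4.** *The trial step $\delta x$ is a directional minimizer with*

$$D(\delta x)\ge\underline\beta\,D(\delta x^C),\tag{10}$$

$$Q(\delta x)\ge\underline\beta^2Q(\delta x^C)\qquad\text{if }\iota_{\rm mod}=1.\tag{11}$$

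This is equivalent to [8, Condition 3.5]. For $\iota_{\rm mod}=0$ that condition is (10), and for $\iota_{\rm mod}=1$ it reads

$$D(\delta x)\ge\underline\beta\max\{1,\sqrt\sigma\}\,D(\delta x^C),\qquad\sigma=\frac{R_x(\delta x^C)}{\|\delta x^C\|^3}\cdot\frac{\|\delta x\|^3}{R_x(\delta x)}.$$

The first entry of the maximum gives (10). The second gives (11) after squaring.

Our lower estimate concerns short quasi Cauchy steps.

**Lemma 3.5.** *Consider a sequence of trials with $\|f'_x\|\ge\nu>0$ and $\delta x^C\to0$, such that (4) holds for $v=\delta x^C$. Then $\omega\to\infty$. Moreover, eventually (5) holds and*

$$\omega Q(\delta x^C)\ge(\mu\nu)^3/4.\tag{12}$$

*Proof.* By (9) and (7),

$$\mu\nu\le\frac{H_x(\delta x^C,\delta x^C)}{\|\delta x^C\|}+\frac{\omega R_x(\delta x^C)}{2\|\delta x^C\|}.$$

Hence $\omega R_x(\delta x^C)/\|\delta x^C\|\ge\mu\nu$ eventually. This gives $\omega\to\infty$ by (4), and it gives (5) because $\delta x^C\to0$. Multiplying it by the inequality $D(\delta x^C)^2/\|\delta x^C\|^2\ge(\mu\nu/2)^2$ from (9) yields (12). □

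### 3.3 Adaptive choice of $\omega$

**Condition 3.6.** *With $\omega_{\rm raw}:=6w_x(\delta x)/R_x(\delta x)$, the new weight $\omega^+>0$ satisfies*

$$\rho\,\omega^+\le\omega+C_\omega+2\,\frac{C_{f'}|f'_x\delta x|+|H_x(\delta x,\delta x)|}{R_x(\delta x)},\tag{13}$$

$$\omega^+\le\max\{\omega,\omega_{\rm raw}\},\tag{14}$$

$$\omega^+\ge\min\{\omega/\rho,\omega_{\rm raw}\}\qquad\text{if the trial is rejected.}\tag{15}$$

These are the rules (27)–(29) of [8]. The additional rule (30) imposed there serves local convergence, and we do not need it.

**Lemma 3.7.**

*(i) A rejected trial has $\omega^+\ge\min\{1/\rho,(3-\underline\eta)/2\}\,\omega>\omega$.*

*(ii) Let $A:=(48+8C_{f'})/\rho$. A trial with $\omega^+>\omega$ and $\omega^+\ge2C_\omega/\rho$ satisfies*

$$\omega^+R_x(\delta x)\le\min\{A\,D(\delta x),\ 6w_x(\delta x)\}.\tag{16}$$

*Proof.* Write $D=D(\delta x)$ and $R=R_x(\delta x)$.

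(i) If (6) fails, then (1) and (8) give

$$w_x(\delta x)=f(x+\delta x)-f(x)+D+\tfrac\omega6R>(1-\underline\eta)D+\tfrac\omega6R\ge\tfrac{3-\underline\eta}{12}\,\omega R.$$

Now apply (15).

(ii) The bound by $6w_x(\delta x)$ follows from (14). By (7), $|H_x(\delta x,\delta x)|\le|f'_x\delta x|+\frac\omega2R$. So (13) and (8) give

$$\tfrac\rho2\,\omega^+R\le(\rho\omega^+-C_\omega)R\le2\omega R+(2+2C_{f'})|f'_x\delta x|\le(24+4C_{f'})D.\qquad\square$$

Our upper estimate concerns trials that raise the weight.

**Lemma 3.8.** *Consider a sequence of trials with $\omega<\omega^+\to\infty$. Assume one of the following:*

*(a) all trials have the same base point $x=x_*$;*

*(b) $x\to x_*$, $f$ is Fréchet differentiable near $x_*$, and $f'$ is continuous at $x_*$.*

*Then $\omega^+Q(\delta x)\to0$.*

*Proof.* Suppose that $\omega^+Q(\delta x)\ge\kappa>0$ along a subsequence, and write $D=D(\delta x)$. By (16), eventually

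$$\kappa\|\delta x\|^3\le A\,D^3\qquad\text{and}\qquad\kappa\|\delta x\|^3\le6D^2w_x(\delta x).\tag{17}$$

Dropping the cubic term of the model and using (2), we also have

$$D\le|f'_x\delta x|+\tfrac\gamma2|\delta x|^2.\tag{18}$$

We first show that $\delta x\to0$. The first inequality in (17) says that $2\varepsilon\|\delta x\|\le D$, where $2\varepsilon:=(\kappa/A)^{1/3}$. Apply Lemma 2.1 to $f'_{x_*}$ and $\varepsilon/2$. Since $f'_x\to f'_{x_*}$, eventually

$$|f'_x\delta x|\le\varepsilon\|\delta x\|+K|\delta x|\le\tfrac12D+K|\delta x|.$$

Insert this into (18) to bound $D$ from above, and use (2) and (16) to bound it from below:

$$\frac{\omega^+}{A}|\delta x|^3\le D\le2K|\delta x|+\gamma|\delta x|^2.$$

As $\omega^+\to\infty$, this forces $|\delta x|\to0$. Hence $D\to0$, and so $\|\delta x\|\le D/(2\varepsilon)\to0$.

Now $f(x+\delta x)-f(x)-f'_x\delta x=o(\|\delta x\|)$, by differentiability in case (a) and by the mean value theorem in case (b). Since $-H_x(\delta x,\delta x)\le\gamma C^2\|\delta x\|^2$, it follows that $w_x(\delta x)\le o(\|\delta x\|)$. Also $D=O(\|\delta x\|)$ by (18). The second inequality in (17) becomes $\kappa\|\delta x\|^3\le o(\|\delta x\|^3)$, a contradiction. □

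### 3.4 Finite termination of inner loops

**Theorem 3.9.** *Let $f$ be Fréchet differentiable at $x$ with $f'_x\ne0$, and let (2) hold at $x$. Then a trial at $x$ is accepted after finitely many rejections.*

*Proof.* Otherwise $\omega^+>\omega\to\infty$ by Lemma 3.7(i). Write $\delta x^C=t\Delta x^C$ with $t>0$. Dividing (7) by $t^3$ gives

$$\tfrac\omega2R_x(\Delta x^C)=t^{-2}|f'_x\Delta x^C|-t^{-1}H_x(\Delta x^C,\Delta x^C).$$

Since $\Delta x^C$ is fixed, $t\to0$, and (4) holds for $v=\delta x^C$ by homogeneity. By Lemma 3.5, eventually $\iota_{\rm mod}=1$ and $\omega Q(\delta x^C)$ is bounded away from zero. By (11), so is $\omega^+Q(\delta x)$. This contradicts Lemma 3.8(a). □

## 4 Convergence theory

By Theorem 3.9 the algorithm either stops at a stationary point or generates an infinite sequence $x_k$ with decreasing values $f(x_k)$. We consider the second case. The quantities $\omega_k$, $\delta x_k$, $\delta x_k^C$ and $Q_k^C:=Q(\delta x_k^C)$ belong to the accepted trial at $x_k$, so that $x_{k+1}=x_k+\delta x_k$.

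In addition to (2), we assume throughout this section:

**Assumption 4.1.** Condition (4) holds for $(x_k,\delta x_k^C)$ along every subsequence on which $\delta x_k^C\to0$.

This follows from (3). It also follows from the weaker conditions (39) and (40) of [8].

### 4.1 Global convergence

For $\nu>0$ let $\mathcal L^\nu:=\{k:\|f'_{x_k}\|\ge\nu\}$.

**Lemma 4.2.** *Let $f(x_k)$ be bounded below and let $\mathcal L^\nu$ be infinite. Then Lemma 3.5 applies to the accepted trials with $k\in\mathcal L^\nu$, and there is $\theta>0$ such that*

$$f(x_k)-f(x_{k+1})\ge\theta\|x_{k+1}-x_k\|\qquad\text{for all large }k\in\mathcal L^\nu.\tag{19}$$

*Proof.* For $k\in\mathcal L^\nu$, the inequalities (6), (10) and (9) give

$$f(x_k)-f(x_{k+1})\ge\underline\eta\,D(\delta x_k)\ge\tfrac12\,\underline\eta\,\underline\beta\,\mu\nu\,\|\delta x_k^C\|.$$

The left side tends to zero. Hence $\delta x_k^C\to0$ along $\mathcal L^\nu$, and Lemma 3.5 applies. For large $k\in\mathcal L^\nu$ we thus have $\iota_{\rm mod}=1$, and (12), (11) and (8) yield

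$$\underline\beta^2(\mu\nu)^3/4\le\omega_kQ(\delta x_k)\le12\,D(\delta x_k)^3/\|\delta x_k\|^3.$$

This proves (19) with $\theta=\underline\eta\,\mu\nu\,(\underline\beta^2/48)^{1/3}$. □

**Theorem 4.3.** *Let (2) and Assumption 4.1 hold. Suppose that $x_k\to x_*$, that $f$ is Fréchet differentiable near $x_*$, and that $f'$ is continuous at $x_*$. Then $f'_{x_*}=0$.*

*Proof.* Otherwise some $\mathcal L^\nu$ contains all large $k$. Since $f(x_k)\to f(x_*)$, Lemmas 4.2 and 3.5 apply. So $\omega_k\to\infty$, and for all large $k$ the accepted trial satisfies (5) and $\omega_kQ_k^C\ge(\mu\nu)^3/4$. In particular, from some point on $\iota_{\rm mod}$ is never reset and equals $1$ in every trial.

There are infinitely many $k$ with $\omega_k>\omega_{k-1}$. For each of them, consider the trial immediately before the accepted trial at $x_k$. It has $\omega^+=\omega_k$.

- If it was accepted, it is the accepted trial at $x_{k-1}$. Then $\omega=\omega_{k-1}<\omega^+$ and $\omega^+Q(\delta x^C)\ge\omega_{k-1}Q^C_{k-1}$.
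- If it was rejected, its base point is $x_k$, and $\omega<\omega^+$ by Lemma 3.7(i). Its quasi Cauchy step minimizes a smaller model than $\delta x_k^C$ does, on the same line, so its predicted decrease is at least as large. The quotient $R_{x_k}(v)/\|v\|^3$ is constant on that line. Hence $\omega^+Q(\delta x^C)\ge\omega_kQ_k^C$.

These trials therefore satisfy $x\to x_*$ and $\omega<\omega^+\to\infty$. By (11) they eventually satisfy $\omega^+Q(\delta x)\ge\underline\beta^2(\mu\nu)^3/4$. This contradicts Lemma 3.8(b). □

The main theorem now follows by a standard argument (cf. [2, Thm. 6.4.6] and [8]).

**Theorem 4.4.** *Let $f$ be continuously Fréchet differentiable and let $f(x_k)$ be bounded below. Assume (2), and either (3) or merely Assumption 4.1. Then*

$$\liminf_{k\to\infty}\|f'_{x_k}\|=0.\tag{20}$$

*If, in addition, $x_k$ converges or $f'$ is uniformly continuous, then $\|f'_{x_k}\|\to0$.*

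*Proof.* If $x_k$ converges, then $\|f'_{x_k}\|\to0$ by Theorem 4.3 and continuity of $f'$.

If (20) fails, some $\mathcal L^\nu$ contains all large $k$. Summing (19) gives $\sum_k\|x_{k+1}-x_k\|<\infty$. So $x_k$ converges, and thus $\|f'_{x_k}\|\to0$, a contradiction.

Finally, let $f'$ be uniformly continuous, and suppose that $\mathcal L^{2\nu}$ is infinite for some $\nu>0$. Choose $r>0$ such that $\|x-y\|\le r$ implies $\|f'_x-f'_y\|\le\nu$. Take $n\in\mathcal L^{2\nu}$ so large that (19) holds for all $k\in\mathcal L^\nu$ with $k\ge n$, and that $f(x_n)-\inf_kf(x_k)\le\theta r$. If $x_n,\dots,x_k$ lie within distance $r$ of $x_n$, then $n,\dots,k\in\mathcal L^\nu$, and so

$$\|x_{k+1}-x_n\|\le\theta^{-1}\bigl(f(x_n)-f(x_{k+1})\bigr)\le r.$$

By induction every $k\ge n$ lies in $\mathcal L^\nu$, contrary to (20). □

**Remark 4.5.** The statement of [8, Thm. 4.3] lists the lower bounds (2) only for the last rejected step of each inner loop. Its proof also applies the bound on $H_x$ to accepted steps, through [8, Lemma 2.1]. Given positivity of $R_x$, a standing assumption in [8], our proof of Theorem 4.3 uses no more than this. Lemma 3.8 is applied only to these two kinds of steps. For accepted steps $\delta x\to0$ is automatic, so the part of its proof that uses $R_x(v)\ge|v|^3$ can be skipped.
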